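# Snapshot reduction for Gaussian joint chance constraints, with dimension-free fast rates and near-optimal PDE complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization under a joint chance constraint $\mathbb P(X\le h(u))\ge1-\alpha$. Here $X$ is a centered Gaussian vector of $M$ constraint values whose law does not depend on the decision $u$, the map $h$ is concave, and $\alpha\le1/4$. Replacing the covariance of $X$ by the sample covariance of $N$ snapshots gives a convex problem of stochastic dimension $N$. This replacement can change failure probabilities by a relative amount of order $N^{-1/2}$. We prove that its effect on the quality of the decision is quadratically smaller. With high probability, no cheaper decision improves on the failure probability of the computed one by more than $\alpha/N$, up to logarithmic factors. The bound is independent of the dimensions of the decision and the noise, and needs no condition on the spectrum of the covariance.

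If $X$ is the output of a linear PDE, a hybrid subspace decomposition corrects the remaining error in the probability level. The whole optimization problem is then solved to relative accuracy $\varepsilon$ with $\varepsilon^{-1}\operatorname{polylog}(M/\alpha\varepsilon)$ forward and adjoint solves for the noise. Order $\varepsilon^{-1}$ solves are necessary in the worst case. These counts exclude arithmetic on the computed solutions.

## 1. Introduction

This paper asks how much information about a Gaussian random field is needed to optimize under a joint chance constraint. When the field enters through a partial differential equation (PDE), each realization costs one solve, and both the noise and the control may be infinite-dimensional.

We consider problems of the form
$$
\min_{u\in U_{\rm ad}}\ \mathcal J(u)\quad\text{s.t.}\quad r(u):=1-\mathbb P\big(X\le h(u)\big)\le\alpha, \tag{1.1}
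$$
with $0<\alpha\le1/4$, and denote the optimal value by $\mathcal J^*$. We call $r$ the *risk*. The following assumptions hold throughout. The set $U_{\rm ad}$ is a convex subset of a real vector space, $\mathcal J$ is convex, and $h:U_{\rm ad}\to\mathbb R^M$ has concave components. The random vector is
$$
X=L\zeta\sim\mathcal N(0,\Sigma),\qquad \Sigma=LL^*, \tag{1.2}
$$
where $\zeta$ is a finite or infinite sequence of independent standard normal variables and $L:\ell^2\to\mathbb R^M$ is bounded and linear. Deterministic constraints are included in $U_{\rm ad}$, so $\sigma_j^2:=\Sigma_{jj}>0$. Otherwise $\Sigma$ is arbitrary and may be singular. A *solve* is one application of $L$ or $L^*$.

Wang and Stadler [25] estimate such probabilities without truncation bias by a hybrid method. It uses the spherical-radial decomposition (SRD) on a subspace and Monte Carlo sampling on the complement. They identify sample generation as the typical dominant cost and list the Monte Carlo rate as a limitation. At that rate, one evaluation to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ samples. We show that about $\varepsilon^{-1}$ solves suffice for the entire problem (1.1).

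### 1.1. Approach

We draw $N$ snapshots $X^{(1)},\dots,X^{(N)}$ of $X$ and replace $X$ by $N^{-1/2}\sum_i g_iX^{(i)}$, with new standard normal coefficients $g_i$. The reduced problem is convex, and the finite-dimensional SRD applies to it without further solves.

Two estimates control its error. First, the reduced model reproduces the probabilities of all rectangles simultaneously, with *relative* error about $N^{-1/2}$ and a negligible additive error. The error in comparing two decisions is therefore about $N^{-1/2}\omega$, where $\omega$ is the probability that exactly one of them fails. Second, a decision at distance $\omega$ from a risk minimizer has excess risk at least a constant times $\omega^2/\alpha$. Together, these bound the excess risk by about $\alpha/N$.

The reduced model thus finds nearly the best trade-off between cost and risk, although it misjudges the risk of the decision it finds. A few evaluations that use adjoint solves correct this one number.

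### 1.2. Related literature

The SRD is applied to state-constrained control with finite-dimensional noise in [14, 16], and Taylor surrogates are used in [6]. Scenario and sample average methods need no Gaussian assumption, but their standard sample sizes grow linearly in the number of decision variables and in $1/\alpha$ [4, 17]. Logarithmic dependence on $1/\alpha$ is obtained in [22] for a conservative approximation.

Quantitative stability of solutions is derived in [15] from strong concavity and growth assumptions. Our growth inequality needs neither, because it measures distance between events. It is a Gaussian relative of the quadratic Brunn–Minkowski stability estimate [13], and we deduce it from Ehrhard's inequality [11]. The use of a growth condition to obtain a fast rate is familiar from statistical learning [18].

Gaussian comparison on rectangles is central to the high-dimensional bootstrap. The general bound in [7] is additive and gives the rate $N^{-1/4}$ for a sample covariance, up to logarithms. The nearly $N^{-1/2}$ bounds in [12] are also additive and require nondegeneracy of the covariance or of its small submatrices. We use the same interpolation between covariances, under a restricted isometry hypothesis of the kind introduced in [5]. Our key geometric lemma is a relative version, for sets of small measure, of the bounds on surface area and convex influence of polytopes in [21, 9]. Its proof uses the normal coordinates that underlie Steiner formulas [19].

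The evaluation subroutine in section 3.3 combines the hybrid splitting of [25], the deflation principle of Hutch++ [20], and the sampling estimate of [10].

### 1.3. Contributions and limitations

Under the assumptions on (1.1), we prove the following. (1) The risk satisfies a quadratic growth inequality with a universal constant wherever it is at most $1/3$ (Theorem 2.2). (2) Covariances that are relatively close on sparse vectors give relatively close orthant probabilities, up to a small additive term (Theorem 2.3). (3) Snapshot reduction has relative excess risk $1/N$ up to logarithms, simultaneously for all convex problems (Theorem 3.2). This is the main result. (4) The worst-case number of solves needed for (1.1) is $1/\varepsilon$ up to logarithms (Theorems 3.5 and 3.7).

The results have four limitations. (1) The noise is Gaussian and additive, with known mean. (2) The number of constraints is finite, although it enters only logarithmically. (3) Integration and optimization in the reduced model are not counted as solves. Applications of a control-to-state operator are bounded separately in Proposition 3.6. (4) The logarithmic powers are large and not optimized, and we report no numerical experiments.

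### 1.4. Examples

**Example 1.1 (PDE optimal control).** Let the state depend affinely on a control and on a Gaussian source or boundary datum, with a fixed PDE operator, as in [16, 25]. Upper and lower state bounds on a grid give (1.1) with $h(u)=h_0-Su$. Each application of $L$, $L^*$, $S$ or $S^*$ takes one PDE solve.

**Example 1.2 (Observed Gaussian process).** Suppose that $\Sigma$ is unknown and that $N$ independent paths have been observed at $M$ locations. Theorem 3.2 applies to these data, including when $M\gg N$. Optimization of general kernel parameters, the second example in [25], is not covered, since the covariance then depends on $u$.

### 1.5. Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The standard Gaussian measure is $\gamma$. Its one-dimensional density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The law of $X$ is $\mathsf P$, and $O_h=\{y\in\mathbb R^M:y\le h\}$. We also write $r(h)=1-\mathsf P(O_h)$, so that $r(u)=r(h(u))$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For an orthogonal projector $P$, we set $\bar P=I-P$.

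## 2. Dimension-free properties of Gaussian probability functions

This section collects standard facts and then presents the two estimates described in section 1.1.

### 2.1. Review of Gaussian polyhedra

We use the log-concavity of $\gamma$, the Gaussian Poincaré inequality, Hermite expansions and hypercontractivity; see [2]. Ehrhard's inequality [11] states that convex sets $A,B$ with measures in $(0,1)$ satisfy
$$
\Phi^{-1}\big(\gamma(\tfrac12A+\tfrac12B)\big)\ge\tfrac12\Phi^{-1}(\gamma(A))+\tfrac12\Phi^{-1}(\gamma(B)).
$$

Let $D=\{x\in\mathbb R^n:\langle n_j,x\rangle\le\beta_j\ \forall j\}$ be an intersection of at most $M$ distinct half-spaces with unit normals. Suppose that $q:=\gamma(D)=e^{-\ell}>0$. Let $\nu=\gamma(\cdot\mid D)$ have mean $m$ and covariance $\Gamma$. Then $\Gamma\preceq I$ by [3].

The relative entropy of $\nu$ with respect to $\gamma$ is $\ell$. Relative entropy decreases under projection and, for given first and second moments, is smallest for a Gaussian. Hence each $k$-dimensional orthogonal marginal of $\nu$, with mean $m'$ and covariance $\Gamma'$, satisfies
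$$
|m'|^2+\operatorname{tr}\Gamma'-k-\log\det\Gamma'\le2\ell. \tag{2.1}
$$
In particular, $|m|^2\le2\ell$.

Let $\mu_j$ be the Gaussian surface measure of the face $F_j=D\cap\{\langle n_j,x\rangle=\beta_j\}$, and let $m_j$ be its Gaussian barycenter. Faces with $\mu_j=0$ are omitted from sums. We have $F_j=\beta_jn_j+D_j$ for a polyhedron $D_j\subset n_j^\perp$, and $\mu_j=\phi(\beta_j)\gamma(D_j)$. Thus (2.1) gives
$$
|m_j|^2\le2\log(1/\mu_j). \tag{2.2}
$$
The divergence theorem yields
$$
qm=-\sum_j\mu_jn_j,\qquad
T:=\operatorname{tr}(I-\Gamma)=\frac1q\sum_j\mu_j\big(\beta_j-\langle n_j,m\rangle\big), \tag{2.3}
$$
$$
H:=\int_D(I-xx^T)\,d\gamma=q(I-\Gamma-mm^T)=\sum_j\mu_jn_jm_j^T. \tag{2.4}
$$

The first lemma bounds the measure of a face by the probability of failing along a ray through that face.

**Lemma 2.1.** *Suppose $q\ge2/3$, and let $B_j=\bigcup_{t>1}tF_j$. For every $\lambda\ge1$,*
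$$
\mu_j\lesssim\lambda\gamma(B_j)+e^{-\lambda},\qquad \sum_j\mu_j\lesssim\lambda(1-q)+Me^{-\lambda}.
$$

*Proof.* We have $\beta_j\ge\Phi^{-1}(2/3)>0$, and the sets $B_j$ partition $D^c$ up to null sets. Assume $\mu_j\ge e^{-\lambda}$. By convexity, $tF_j\supset F_j+(t-1)m_j$. By Jensen's inequality, this translate has surface measure at least $\mu_j\exp(-(t^2-1)|m_j|^2/2)$. Using (2.2),
$$
\gamma(B_j)\ge\beta_j\mu_j\int_1^{1+1/\lambda}e^{-(t^2-1)\lambda}\,dt\gtrsim\mu_j/\lambda .
$$
Summing over $j$ gives the second bound. ∎

### 2.2. Quadratic growth of the risk

Ehrhard's inequality gives strict convexity of the risk between two nested events. We reduce the general case to this one by taking componentwise minima and maxima, which preserves the midpoint.

**Theorem 2.2.** *If $h,h'\in\mathbb R^M$ and $r(h)+r(h')\le2/3$, then*
$$
r(h)+r(h')-2r\Big(\frac{h+h'}2\Big)\ \ge\ \frac{\mathsf P(O_h\triangle O_{h'})^2}{28\,\big(r(h)+r(h')\big)} .
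$$

*Proof.* Let $a=r(h\wedge h')$ and $b=r(h\vee h')$. Since $O_{h\wedge h'}=O_h\cap O_{h'}$ and $O_{h\vee h'}\supset O_h\cup O_{h'}$,
$$
a+b\le r(h)+r(h'),\qquad a-b\ge\mathsf P(O_h\triangle O_{h'}).
$$
Write $a=\bar\Phi(z-w)$ and $b=\bar\Phi(z+w)$ with $w\ge0$. Then $z>0$, because $a+b<1$. The midpoint of $h\wedge h'$ and $h\vee h'$ is $(h+h')/2$, so Ehrhard's inequality gives $r((h+h')/2)\le\bar\Phi(z)$. It therefore suffices to show that
$$
G:=a+b-2\bar\Phi(z)\ge\frac{(a-b)^2}{28a}.
$$

With $A(x)=\bar\Phi(z-x)-\bar\Phi(z)$, we have
$$
G=\int_0^w(1-e^{-2zx})\,dA(x),\qquad a-b=\int_0^w(1+e^{-2zx})\,dA(x)\le2A(w).
$$
In particular $G\ge0$. Hence $\bar\Phi(z)\le1/3$, so $z\ge0.43$ and $\phi(z)/\bar\Phi(z)\le z+1/z\le7z$. Log-concavity of $\bar\Phi$ then gives $\bar\Phi(z-x)\le\bar\Phi(z)e^{7zx}$. For $0\le x\le w$, it follows that
$$
1-e^{-2zx}\ge\tfrac27\,(1-e^{-7zx})\ge\tfrac27\,\frac{A(x)}{\bar\Phi(z-x)}\ge\frac{2A(x)}{7a}.
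$$
Integration gives $G\ge A(w)^2/(7a)\ge(a-b)^2/(28a)$. ∎

### 2.3. Relative comparison of covariances

A sample covariance has rank at most $N$. If $\Sigma$ has larger rank, the two quadratic forms cannot be relatively close on all vectors. The next theorem, proved in Appendix A, requires closeness only on vectors with logarithmically many nonzero entries.

**Theorem 2.3.** *Let $\lambda\ge\max\{2,\log4M\}$ and $0\le\delta\le\lambda^{-4}$. Let $\Sigma,\hat\Sigma$ be positive semidefinite $M\times M$ matrices such that*
$$
|w^T(\hat\Sigma-\Sigma)w|\le\delta\,w^T\Sigma w \tag{2.5}
$$
*whenever $w$ has at most $10\lambda$ nonzero entries. Then the corresponding centered Gaussian laws satisfy, for every $h\in\mathbb R^M$,*
$$
|\hat{\mathsf P}(O_h)-\mathsf P(O_h)|\lesssim\delta\lambda^4\,\mathsf P(O_h)+Me^{-\lambda/3}.
$$

## 3. Snapshot reduction

We now define the reduced model and bound its excess risk. We then correct its probability level and count the solves.

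### 3.1. Definition of the method

Compute independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, and set
$$
\hat\Sigma=\frac1N\sum_{i=1}^NX^{(i)}X^{(i)T},\qquad \hat{\mathsf P}=\mathcal N(0,\hat\Sigma),\qquad \hat r(h)=1-\hat{\mathsf P}(O_h).
$$
With $\hat r(u)=\hat r(h(u))$, the reduced problem is
$$
\min_{u\in U_{\rm ad}}\ \mathcal J(u)\quad\text{s.t.}\quad\hat r(u)\le\alpha. \tag{3.1}
$$
Its feasible set is convex by log-concavity.

Call a subset of $\mathbb R^M$ *simple* if it is defined by at most $2M$ strict or weak linear inequalities, each involving at most two coordinates. Every rectangle is simple.

**Lemma 3.1.** *Let $\lambda\ge\log8M$ and $N\ge C\lambda^{10}$. With probability at least $1-e^{-\lambda}$, inequality (2.5) holds with $\delta\lesssim\lambda N^{-1/2}$ for all $w$ with at most $20\lambda$ nonzero entries. On this event, all simple sets $R$ satisfy*
$$
|\hat{\mathsf P}(R)-\mathsf P(R)|\lesssim\lambda^5N^{-1/2}\,\mathsf P(R)+Me^{-\lambda/3}.
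$$

*Proof.* For $s\le N$, the singular values of a standard Gaussian $N\times s$ matrix lie within $\sqrt s+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ [8, Theorem II.13]. Apply this to the span of each set of $\min\{M,\lfloor20\lambda\rfloor\}$ rows of $L$. There are at most $e^{20\lambda^2}$ such sets, so the choice $x=7\lambda$ proves the first claim.

For a set $\{y:By\le b\}$ with at most two nonzero entries in each row of $B$, apply Theorem 2.3 to $B\Sigma B^T$ and $B\hat\Sigma B^T$. Strict inequalities follow by monotone limits. ∎

### 3.2. Error analysis

For $\varepsilon,\eta\in(0,1/2]$, put
$$
\Lambda=\log\frac{M}{\alpha\varepsilon\eta}.
$$

**Theorem 3.2.** *There is a universal constant $C$ with the following property. If $N\ge C\Lambda^{10}/\varepsilon$, then with probability at least $1-\eta$ the statements below hold simultaneously for all convex $U_{\rm ad}$, all convex $\mathcal J$ and all concave $h$.*

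*(i) For every $u$, we have $|\hat r(u)-r(u)|\le\frac{\sqrt\varepsilon}{100}\max\{r(u),\alpha\}$.*

*(ii) For every convex $\mathcal C\subset U_{\rm ad}$ and every $u\in\mathcal C$ with $\hat r(u)\le0.3$,*
$$
r(u)-\inf_{\mathcal C}r\ \le\ 2\Big(\hat r(u)-\inf_{\mathcal C}\hat r\Big)+\varepsilon\max\{r(u),\alpha\}. \tag{3.2}
$$

*(iii) If $\hat u$ solves (3.1), then $r(\hat u)\le(1+\sqrt\varepsilon)\alpha$, and every $u\in U_{\rm ad}$ with $\mathcal J(u)<\mathcal J(\hat u)$ has $r(u)\ge r(\hat u)-2\varepsilon\alpha$.*

*Proof.* Apply Lemma 3.1 with $\lambda=C_1\Lambda$. Choosing first $C_1$ and then $C$ large, we obtain an event of probability at least $1-\eta$ on which all simple sets satisfy
$$
|\hat{\mathsf P}(R)-\mathsf P(R)|\le\kappa\,\mathsf P(R)+\frac\tau M,\qquad \kappa=\frac{\sqrt\varepsilon}{200},\quad\tau=\frac{\varepsilon\alpha}{200}. \tag{3.3}
$$
This event does not involve the optimization problem.

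Splitting according to the first violated constraint writes $O_h^c$ as a disjoint union of $M$ rectangles. This proves (i). The same splitting applies to $O_h\setminus O_{h'}$ and to $O_{h'}\setminus O_h$. Consequently,
$$
\big|(\hat r-r)(h)-(\hat r-r)(h')\big|\le\kappa\,\mathsf P(O_h\triangle O_{h'})+2\tau\qquad\text{for all }h,h'. \tag{3.4}
$$

For (ii), note that $r(u)\le1/3$ by (i). Let $\Delta=r(u)-\inf_{\mathcal C}r$ and $\hat\Delta=\hat r(u)-\inf_{\mathcal C}\hat r$. Given $s>0$, choose $u'\in\mathcal C$ with $r(u')\le\min\{r(u),\inf_{\mathcal C}r+s\}$. Set $\omega=\mathsf P(O_{h(u)}\triangle O_{h(u')})$. Since $h$ is concave and $r$ is nonincreasing in $h$,
$$
r\Big(\frac{h(u)+h(u')}2\Big)\ge r\Big(h\Big(\frac{u+u'}2\Big)\Big)\ge\inf_{\mathcal C}r.
$$
Theorem 2.2 therefore gives $\omega^2\le56\,r(u)(\Delta+s)$. On the other hand, (3.4) gives
$$
\Delta-s\le r(u)-r(u')\le\hat\Delta+\kappa\omega+2\tau.
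$$
Letting $s\to0$, we obtain
$$
\Delta\le\hat\Delta+2\tau+\kappa\sqrt{56\,r(u)\Delta}\le\hat\Delta+2\tau+28\kappa^2r(u)+\frac\Delta2,
$$
which implies (3.2).

For (iii), the bound on $r(\hat u)$ follows from (i). The set $\mathcal C=\{u\in U_{\rm ad}:\mathcal J(u)<\mathcal J(\hat u)\}\cup\{\hat u\}$ is convex. Its points other than $\hat u$ are infeasible for (3.1), so $\hat u$ minimizes $\hat r$ on $\mathcal C$. Now apply (ii). ∎

**Remark 3.3.** No method that sees only the snapshots improves the powers of $N$ in (i) and (ii). Let $\theta$ be a small multiple of $N^{-1/2}$. For $M=1$, the standard deviations $1$ and $1+\theta$ cannot be distinguished reliably from $N$ samples, and they change the risk at a fixed positive threshold by order $\theta$.

For (ii), take two independent coordinates with standard deviations $1+\theta$ and $1-\theta$, in unknown order, and let $h(u)=(2+u,2-u)$ on $[-1,1]$. The risk is smooth and convex in $u$. Its derivative at zero has size of order $\theta$, with a sign determined by the unknown order. A decision on the wrong side of zero thus has excess risk at least of order $\theta^2$.

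### 3.3. Calibration by a hybrid decomposition

To meet the level $\alpha$ with relative accuracy $\varepsilon$, we need a subroutine that evaluates the true risk at a given $h$. From here on, we keep $\lambda=C_1\Lambda$ and work on the event used in the proof of Theorem 3.2.

Suppose $r(h)\le1.2\alpha$, so that $h>0$. Remove repeated constraints, that is, those for which $X_i/h_i=X_j/h_j$ almost surely. By (2.5), they can be recognized from $\hat\Sigma$. Define the simple sets
$$
R_j=\{y:\ y_j>h_j,\ \ y_j/h_j\ge y_i/h_i\ \ \forall i\},
$$
and choose probabilities $\pi_j$ proportional to $\hat{\mathsf P}(R_j)+\alpha/M$.

Draw $K$ independent indices from $\pi$, and let $Q$ project onto the span of the corresponding rows $L^*e_j$. Let the columns of $Z$ be $K$ new independent copies of $\zeta$. The estimator is
$$
\tilde r=\mathbb P\big(LQg+L\bar QZv\not\le h\ \big|\ Q,Z\big), \tag{3.5}
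$$
where $g$ is standard Gaussian and $v$ is independent and uniform on $\mathbb S^{K-1}$. It is determined by $3K$ solves: $K$ for the rows, at most $K$ for a basis of their span, and $K$ for $LZ$.

**Lemma 3.4.** *The estimator (3.5) is unbiased. If $K\ge C\lambda^3/\varepsilon$, its standard deviation is at most $\varepsilon\alpha/2$.*

*Proof.* Work in the span of the rows of $L$, and use section 2.1 with $D=\{x:Lx\le h\}$. Then $\gamma(B_j)=\mathsf P(R_j)$. The normalizing constant of $\pi$ is $O(\alpha)$, so Lemma 2.1 and (3.3) give
$$
\max\{\mu_j,e^{-\lambda}\}\lesssim\lambda\alpha\pi_j.
$$
The average of $\mu_jn_jm_j^T/\pi_j$ over the sampled indices is an unbiased estimator of $H$, and it is annihilated by $\bar Q$. Hence, by (2.2),
$$
\mathbb E\|\bar QH\|_F^2\le\frac1K\sum_j\frac{\mu_j^2|m_j|^2}{\pi_j}\lesssim\frac{\lambda^3\alpha^2}K. \tag{3.6}
$$

Let $f=1_{D^c}$ and $\tilde f(x)=\mathbb E_gf(Qg+\bar Qx)$. Denote their Hermite components of degree $k$ by $f_k$ and $\tilde f_k$. Then $\|\tilde f_k\|_2\le\|f_k\|_2$ and $\|\tilde f_2\|_2^2=\frac12\|\bar QH\bar Q\|_F^2$.

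We have $\tilde r=\mathbb E_v\tilde f(Zv)$. Each $Zv$ is standard Gaussian, so $\mathbb E[\tilde r\mid Q]=r(h)$. For an independent copy $v'$ of $v$, the vectors $Zv$ and $Zv'$ have correlation $t=\langle v,v'\rangle$. Therefore
$$
\operatorname{Var}(\tilde r\mid Q)=\sum_{k\ge1}\mathbb E[t^k]\,\|\tilde f_k\|_2^2 .
$$
Odd moments of $t$ vanish. Also, $\mathbb Et^2=1/K$, $\mathbb Et^4\le3/K^2$ and $\mathbb P(|t|>1/\lambda)\le2e^{-K/(2\lambda^2)}$.

Hypercontractivity gives $\sum_k\lambda^{-k}\|f_k\|_2^2\le r(h)^{2/(1+1/\lambda)}\lesssim\alpha^2$. Thus $\sum_{k\ge4}|t|^k\|f_k\|_2^2$ is $O(\lambda^4t^4\alpha^2)$ if $|t|\le1/\lambda$, and it is always at most one. Together with (3.6), this yields
$$
\operatorname{Var}\tilde r\lesssim\frac{\lambda^4\alpha^2}{K^2}+e^{-K/(2\lambda^2)},
$$
which proves the claim. ∎

### 3.4. Computational complexity

Suppose we are given numbers $c_-\le\mathcal J^*$ and $c_+$ such that (1.1) has a feasible point of cost at most $c_+$. We call $u\in U_{\rm ad}$ an *$\varepsilon$-solution* if
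$$
r(u)\le(1+\varepsilon)\alpha,\qquad \mathcal J(u)\le\mathcal J^*+\varepsilon(c_+-c_-).
$$
An algorithm knows $U_{\rm ad}$, $\mathcal J$ and $h$, and accesses $L$ only through solves.

**Theorem 3.5.** *There is a randomized algorithm that returns an $\varepsilon$-solution of (1.1) with probability at least $1-\eta$, using $O(\Lambda^{10}/\varepsilon)$ solves.*

*Proof.* After rescaling $\varepsilon$ and $\eta$, it suffices to assume $\varepsilon\le1/100$ and to obtain risk at most $(1+6\varepsilon)\alpha$ with probability $1-2\eta$. Draw the snapshots once, as in Theorem 3.2.

For a budget $c$, let $\mathcal C=\{u\in U_{\rm ad}:\mathcal J(u)\le c\}$. A *reduced step*, which needs no solves, either certifies that $\hat r>1.1\alpha$ on $\mathcal C$, or finds $u\in\mathcal C$ with
$$
\hat r(u)\le\min\Big\{1.1\alpha,\ \max\big\{0.9\alpha,\inf_{\mathcal C}\hat r\big\}\Big\}+\varepsilon\alpha. \tag{3.7}
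$$
In the first case, $\mathcal C$ contains no feasible point of (1.1), by Theorem 3.2(i).

In the second case, $r(u)\le1.2\alpha$. The median of $O(\Lambda)$ independent copies of (3.5) estimates $r(u)$ within $\varepsilon\alpha$, except with probability $\eta\varepsilon$. If this median is at most $(1+5\varepsilon)\alpha$, we accept $u$, and then $r(u)\le(1+6\varepsilon)\alpha$.

Otherwise $r(u)>(1+4\varepsilon)\alpha$, so $\hat r(u)\ge0.99\alpha$. By (3.7), $u$ then minimizes $\hat r$ on $\mathcal C$ to within $\varepsilon\alpha$. Inequality (3.2) gives
$$
\inf_{\mathcal C}r\ge r(u)-3.2\,\varepsilon\alpha>\alpha,
$$
and again $\mathcal C$ contains no feasible point.

Each budget therefore either yields an accepted decision of cost at most $c$, or shows that no feasible point has cost at most $c$. The budget $c_+$ yields an accepted decision, and $\lceil\log_2(1/\varepsilon)\rceil$ bisection steps finish the computation. The evaluations use $O(\Lambda^5/\varepsilon)$ solves in total. ∎

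In Example 1.1, the reduced steps also involve the control-to-state operator. This cost has the same order in $\varepsilon$.

**Proposition 3.6.** *Let $U_{\rm ad}$ be a compact convex subset of a Euclidean space of any dimension, let $\mathcal J$ be continuous, and let $h(u)=h_0-Su$. Put $B=\operatorname{diam}(U_{\rm ad})\max_j|S^*e_j|/\sigma_j$. Then all reduced steps together can be carried out with $O((1+B)\Lambda^4/\varepsilon)$ applications of $S$ and $S^*$.*

*Proof.* Let $\hat\sigma_j^2=\hat\Sigma_{jj}$, which is comparable to $\sigma_j^2$. For a level $a\in[0.9\alpha,1.1\alpha]$, define
$$
\rho(h)=\min\{t:\hat r(h+t\hat\sigma)\le a\}.
$$
The set $\{\hat r\le a\}$ is closed, convex and upward closed. Separation therefore gives
$$
\rho(h)=\max_{w}\Big\{\psi(w)-\sum_j\frac{w_jh_j}{\hat\sigma_j}\Big\},\qquad
\psi(w)=\inf_{\hat r(h')\le a}\sum_j\frac{w_jh_j'}{\hat\sigma_j},
$$
where $w$ ranges over the probability simplex. The function $\psi$ is known, finite, concave and upper semicontinuous, and hence continuous on the simplex.

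For such a problem, Nesterov's smoothing method [23, Theorem 3], with Euclidean and entropy prox-functions, has error $O(B\sqrt{\log 2M}/k)$ after $k$ iterations. Each iteration applies $S$ and $S^*$ once. Use it to minimize $\rho(h(u))$ on a nonempty $\mathcal C$ to accuracy $\varepsilon'=\varepsilon/(C\lambda)$.

If the computed value exceeds $\varepsilon'$, then $\hat r>a$ on $\mathcal C$. Otherwise $\hat r(h(u)+\varepsilon'\hat\sigma)\le a$. The derivative of $\hat r$ in direction $-\hat\sigma$ is the sum of the face measures. By Lemma 2.1, it is $O(\lambda\alpha)$ as long as $\hat r\le1.3\alpha$. Thus $\hat r(u)\le a+\varepsilon\alpha/2$.

Testing both endpoint levels and then bisecting on $a$ implements a reduced step. There are $O(\Lambda^2)$ tests in total, each with $O(1+B\Lambda^{3/2}/\varepsilon)$ iterations. ∎

The next theorem, proved in Appendix B, shows that the exponent in Theorem 3.5 is optimal.

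**Theorem 3.7.** *There is a universal $c>0$ such that, for each $N\ge1$, there are $M=O(N^3)$ and $\alpha\in[c,1/4]$ with the following property. Take $U_{\rm ad}=[c_-,c_+]=[1/2,2]$, $\mathcal J(u)=u$ and $h(u)=(u,\dots,u)$. No adaptive randomized algorithm with $N$ solves returns a $(c/N)$-solution with probability at least $2/3$ for every $L$ for which (1.1) is feasible.*

## 4. Conclusions

For convex problems with additive Gaussian noise and risk level at most $1/4$, about $1/\varepsilon$ snapshots determine a decision whose risk is within $\varepsilon\alpha$ of the best possible for its budget. Adjoint solves fix the risk level at the same order of cost, and this order is optimal up to logarithms. Neither conclusion relies on decay of a Karhunen–Loève expansion. The sharp logarithmic factors, the arithmetic cost of the reduced problem, and covariances that depend on the decision remain open.

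## Appendix A. Proof of Theorem 2.3

We use the notation of section 2.1. Call a vector *$k$-sparse* if it lies in the span of at most $k$ normals of $D$.

The derivative of $\gamma(D)$ with respect to the covariance is $-H/2$. We will express $H$, up to a negligible remainder, through sparse vectors whose total weight is proportional to $q$. The first step bounds $T$ even when $q$ is small.

**Lemma A.1.** *We have $T\lesssim(1+\ell)\log4M$.*

*Proof.* Let $D(t)=m+t(D-m)$. The function $g(t)=\log\gamma(D(t))$ is concave for $t>0$. Differentiation after a change of variables gives $g'(1)=n-\operatorname{tr}\Gamma=T$. We bound this derivative by a secant on the left.

Set $\theta=1/(32\log4M)$. Let $\Pi$ be the metric projection onto $D(1-\theta)$, and let $v(x)=x-\Pi x$. The map $v$ is piecewise affine. Almost everywhere, its derivative is the orthogonal projector $P_x$ onto the span of the normals active at $\Pi x$, and $v(x)$ lies in this span. Write $k(x)=\operatorname{rank}P_x$ and $\bar k=\mathbb E_\nu k(x)$.

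For $x\in D$, the point $x-\theta(x-m)$ belongs to $D(1-\theta)$. The projection inequality gives $|v|^2\le\theta\langle v,x-m\rangle$. Hence
$$
|v|\le\theta\big(|P_xx|+|m|\big). \tag{A.1}
$$

At most $M^k$ subspaces of dimension $k$ are spanned by normals. For a fixed projector $P$ of rank $k$, we have $\mathbb E_\gamma e^{|Px|^2/4}=2^{k/2}$. Summing over the subspaces,
$$
\mathbb E_\gamma\exp\Big(\tfrac14|P_xx|^2-k(x)\log4M\Big)\le\sum_{k\ge0}(\sqrt2/4)^k\le2.
$$
The same expectation under $\nu$ is at most $2e^\ell$. By Jensen's inequality,
$$
\mathbb E_\nu|P_xx|^2\le4\big(\ell+\log2+\bar k\log4M\big).
$$
Combining this with (A.1) and $|m|^2\le2\ell$, we obtain
$$
\mathbb E_\nu\big(|\langle x,v\rangle|+\tfrac12|v|^2\big)\le2\theta\,\mathbb E_\nu\big(|P_xx|+|m|\big)^2\le\tfrac12\bar k+\ell+1. \tag{A.2}
$$

For $s\in\{1,-1/2\}$, let $\Theta_s(x)=x+sv(x)$. This map preserves $\Pi x$ and multiplies $v(x)$ by $1+s$. It is therefore injective, with Jacobian determinant $(1+s)^{k(x)}$. A change of variables gives
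$$
\gamma(\Theta_sD)=q\,\mathbb E_\nu\Big[(1+s)^{k(x)}e^{-s\langle x,v\rangle-s^2|v|^2/2}\Big].
$$
By Jensen's inequality and (A.2),
$$
\log\gamma(\Theta_sD)\ge-\ell+\bar k\log(1+s)-\tfrac12\bar k-\ell-1. \tag{A.3}
$$

For $s=1$, the left side is nonpositive. Since $\log2>1/2$, this proves $\bar k\lesssim1+\ell$.

For $s=-1/2$, convexity gives $\Theta_sD\subset D(1-\theta/2)$. Thus (A.3) implies $g(1)-g(1-\theta/2)\lesssim1+\ell$. Concavity of $g$ now yields $T\lesssim(1+\ell)/\theta$. ∎

A thin polyhedron can have a very large ratio of surface measure to volume. The next lemma shows that a few normals account for this thinness.

**Lemma A.2.** *Let $\lambda\ge\max\{2,\log4M,\ell\}$. There is an orthogonal projector $P$ onto the span of at most $4\lambda$ normals such that*
$$
\sum_j\mu_j|\bar Pn_j|\lesssim\lambda^2q. \tag{A.4}
$$
*Moreover, $m$ is a sum of $(4\lambda+1)$-sparse vectors whose lengths add up to $O(\lambda^2)$.*

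*Proof.* Let $s_j$ be the standard deviation of $\langle n_j,x\rangle$ under $\nu$. Start with $P=0$. As long as some $j$ satisfies $s_j<\frac12|\bar Pn_j|$, add $n_j$ to the range of $P$.

Suppose $k\ge1$ normals are selected. Divide each by the value of $|\bar Pn_j|$ at the time of its selection. The resulting linear forms have variance at most $1/4$. They differ from the Gram–Schmidt coordinates by a triangular transformation with unit diagonal. By Hadamard's inequality, the covariance $\Gamma'$ of those coordinates has $y:=(\det\Gamma')^{1/k}\le1/4$. Since $\operatorname{tr}\Gamma'\ge ky$, inequality (2.1) gives
$$
2\ell\ge k(y-1-\log y)\ge k/2.
$$
Hence $k\le4\lambda$.

Under $\nu$, the variable $\beta_j-\langle n_j,x\rangle$ is nonnegative and has a log-concave density. The standard deviation of such a variable is at most its mean [1]. At termination, we therefore have
$$
|\bar Pn_j|\le2s_j\le2\big(\beta_j-\langle n_j,m\rangle\big)\qquad\text{for all }j.
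$$
By (2.3), the left side of (A.4) is at most $2qT$, and Lemma A.1 applies. Finally,
$$
m=Pm-\frac1q\sum_j\mu_j\bar Pn_j
$$
is the required decomposition. ∎

We apply this lemma both to the polyhedron and to each of its faces.

**Lemma A.3.** *Let $\lambda\ge\max\{2,\log4M\}$. Let $E$ be symmetric, with $|x^TEx|\le\delta|x|^2$ for all $10\lambda$-sparse $x$. Then*
$$
|\operatorname{tr}(EH)|\lesssim\delta\lambda^4q+\|E\|Me^{-\lambda/2}.
$$

*Proof.* By (2.4) and Lemma A.1,
$$
\|H\|_*\le q(T+|m|^2)\lesssim q(1+\ell)\log4M.
$$
If $q<e^{-\lambda}$, this is $O(Me^{-\lambda/2})$ and we are done.

Otherwise, take $P$ from Lemma A.2. Since $H=PHP+\bar PH+(\bar PHP)^T$, identity (2.4) gives
$$
\operatorname{tr}(EH)=\operatorname{tr}(PEP\,H)+\sum_j\mu_j\big\langle E\bar Pn_j,\ m_j+Pm_j\big\rangle. \tag{A.5}
$$
The first term is $O(\delta\lambda^2q)$, because $\|PEP\|\le\delta$. By (2.2), the faces with $\mu_j<e^{-\lambda}$ contribute $O(\|E\|Me^{-\lambda/2})$ in total.

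Consider a face with $\mu_j\ge e^{-\lambda}$. Then $\gamma(D_j)\ge e^{-\lambda}$ and $\beta_j^2\le2\lambda$. The normals of $D_j$ are multiples of $n_i-\langle n_i,n_j\rangle n_j$. Applying Lemma A.2 to $D_j$ writes $m_j$ as a sum of vectors of total length $O(\lambda^2)$, each of which is $(4\lambda+2)$-sparse with respect to $D$. By (2.2), the same holds for $m_j+Pm_j$.

Each of these vectors lies, together with $\bar Pn_j$, in the span of at most $8\lambda+3\le10\lambda$ normals. The compression of $E$ to that span has norm at most $\delta$. Hence
$$
\big|\langle E\bar Pn_j,\ m_j+Pm_j\rangle\big|\lesssim\delta\lambda^2|\bar Pn_j|.
$$
Inserting this into (A.5) and using (A.4) completes the proof. ∎

*Proof of Theorem 2.3.* By (2.5), a coordinate has zero variance under one law exactly when it does under the other. We may discard such coordinates. Put $\Sigma_t=(1-t)\Sigma+t\hat\Sigma$, and let $q_t$ be the probability of $O_h$ under $\mathcal N(0,\Sigma_t)$.

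Fix $0<t<1$ and write $\Sigma_t=AA^T$, where $A$ has full column rank. Since
$$
-\frac{\Sigma_t}{1-t}\preceq\hat\Sigma-\Sigma\preceq\frac{\Sigma_t}t,
$$
we can write $\hat\Sigma-\Sigma=AEA^T$ with $E$ symmetric and $\|E\|\le1/\min\{t,1-t\}$.

Let $D=\{x:Ax\le h\}$. A $10\lambda$-sparse vector has the form $x=A^Tw$, where $w$ has at most $10\lambda$ nonzero entries. For such vectors, (2.5) gives $|x^TEx|\le2\delta|x|^2$.

The number $q_{t+s}$ is the measure of $D$ under $\mathcal N(0,I+sE)$. Differentiating the density gives $q_t'=-\frac12\operatorname{tr}(EH)$, where $H=0$ if $q_t=0$. By Lemma A.3,
$$
|q_t'|\lesssim\delta\lambda^4q_t+\frac{Me^{-\lambda/2}}{\min\{t,1-t\}}.
$$
Set $t_0=e^{-\lambda}$. Since $\delta\lambda^4\le1$, Gronwall's inequality yields
$$
|q_{1-t_0}-q_{t_0}|\lesssim\delta\lambda^4q_{t_0}+M\lambda e^{-\lambda/2}. \tag{A.6}
$$

For the two end intervals, let $X\sim\mathsf P$ and $\hat X\sim\hat{\mathsf P}$ be independent, and put $X_t=\sqrt{1-t}\,X+\sqrt t\,\hat X$. The variances of $X_j$ and $\hat X_j$ are comparable, so $\mathbb E(X_{t,j}-X_j)^2\lesssim t\sigma_j^2$.

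If $X_{t,j}$ and $X_j$ lie on different sides of $h_j$, then either $|X_j-h_j|\le t^{1/3}\sigma_j$ or $|X_{t,j}-X_j|>t^{1/3}\sigma_j$. Both events have probability $O(t^{1/3})$. Thus $|q_{t_0}-q_0|\lesssim Me^{-\lambda/3}$, and the same argument bounds $|q_1-q_{1-t_0}|$. Combining these estimates with (A.6) proves the theorem. ∎

## Appendix B. Proof of Theorem 3.7

We construct a random operator whose scale cannot be identified with $N$ solves but is revealed by an accurate solution.

Let $A$ be a large universal integer, and put
$$
n=AN,\qquad M=n^3,\qquad\theta=\frac1{10\sqrt{Nn}}=\frac{\sqrt A}{10n}.
$$
Define $b$ by $\bar\Phi(b)=1/(100M)$, so that $b^2$ is comparable to $\log n$. Let $G\in\mathbb R^{M\times n}$ and $W\in\mathbb R^{n\times n}$ be independent standard Gaussian matrices. Set
$$
L=\frac s{bn}\,GW,\qquad s\in\{1,1+\theta\}.
$$

**The scale is hidden.** Give the algorithm $G$, and allow it $N$ products with $sW$ or $sW^T$. We use the rotation invariance argument that is standard for adaptive matrix-vector queries; compare [24].

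Let $Q$ and $P$ project onto the spans of the previous forward and adjoint queries. Given the replies, $sW$ is a known matrix plus $s\bar PW'\bar Q$, where $W'$ is a new standard Gaussian matrix. Each product thus reveals at most $n$ new independent $\mathcal N(0,s^2)$ variables.

The relative entropy of $\mathcal N(0,1)$ with respect to $\mathcal N(0,(1+\theta)^2)$ is at most $\theta^2$. The two laws of the replies therefore have relative entropy at most $Nn\theta^2=1/100$. By Pinsker's inequality, their total variation distance is below $1/10$.

**The risk is concentrated.** We have $r(u)=R(s/u)$, where
$$
R(x)=\mathbb P_\zeta\Big(\max_i\,x\langle G_i,W\zeta\rangle/n>b\Big).
$$
Let $p(y)=\bar\Phi(b/y)$ and $\psi(y)=1-(1-p(y))^M$. Then $\mathbb E_GR(x)=\mathbb E_\zeta\psi(x|W\zeta|/n)$. The usual Gaussian tail bounds give
$$
(b/y)^2\le yp'(y)/p(y)\le(b/y)^2+1.
$$
Also, $p'$ is increasing on $(0,1]$. It follows that $0\le\psi'\lesssim b^2$ everywhere. On the interval $|y-1|\le1/(4b^2)$, the ratio $p(y)/p(1)$ lies in $[1/2,2]$. There we have $\psi'\gtrsim b^2$ and $1/400\le\psi\le1/50$.

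Both $|W\zeta|/n$ and $|W^TG_i|/n$ have the law of $\rho=\chi_n\chi_n'/n$, with independent chi variables. This variable lies within $1/(8b^2)$ of one, except with probability $O(n^{-6})$. Hence, for $|x-1|\le\theta$ and $A$ large, the mean $\bar R(x)=\mathbb E\psi(x\rho)$ satisfies
$$
\bar R'(x)\gtrsim b^2,\qquad 1/800\le\bar R(x)\le1/4.
$$

The function $W\mapsto\mathbb E_GR(x)$ has Lipschitz constant $O(b^2/n)$ in the Frobenius norm. By the Poincaré inequality, its variance is $O(b^4/n^2)$. Deleting row $i$ of $G$ changes $R(x)$ by at most $p(x|W^TG_i|/n)$. The Efron–Stein inequality therefore gives
$$
\mathbb E\operatorname{Var}_GR(x)\le M\,\mathbb E\,p(x\rho)^2\lesssim n^{-3}.
$$
Thus $R(x)$ has standard deviation $O(b^2/n)=O(b^2\theta/\sqrt A)$.

**A solution reveals the scale.** Set $\alpha=\bar R(1)$ and $\varepsilon=\theta/10=1/(100\sqrt A\,N)$. For $A$ large, Chebyshev's inequality shows that, with probability at least $0.99$,
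$$
R(1-\theta/4)\le\alpha,\qquad R(1+\theta/4)>(1+\varepsilon)\alpha.
$$
On this event the problem is feasible, and every $\varepsilon$-solution satisfies
$$
\frac s{1+\theta/4}<u\le\frac s{1-\theta/4}+\frac32\varepsilon.
$$
So $u<1+\theta/2$ if $s=1$, and $u>1+\theta/2$ if $s=1+\theta$. An algorithm with success probability $2/3$ would identify $s$ with probability at least $0.66$ in both cases. This contradicts the total variation bound. ∎
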